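# The Value of Task Ordering: Tight Forgetting Bounds for Online Continual Learning with Conflicting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the tasks in a stream have different optima, how much forgetting can a good task order remove? We answer this question in the minimax sense for single-pass Shuffle SGD on $L$-smooth convex and strongly convex tasks. At stepsize $1/L$, we determine the worst-case forgetting under the best order and under the worst order, up to absolute constants. The bounds are simultaneously tight in the number of tasks $T$, the data amount $n$, the task gap $\Delta$, the gradient noise and the condition number $\kappa$. A uniformly random order attains the rate of the best one. On long strongly convex streams, ordering lowers the final forgetting due to task gaps, maximized over $n$, from $\Theta(L\Delta^2\kappa)$ to $\Theta(L\Delta^2\log\kappa)$. On long general convex streams, it lowers the time-averaged forgetting due to task gaps from $\Theta(L\Delta^2T\log n)$ to $\Theta(L\Delta^2\log^2n)$.

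## 1 Introduction

An online continual learner meets $T$ tasks in turn, makes one pass over the $n$ samples of each, and never returns to them. Its loss on earlier tasks then tends to rise. Without replay or regularization, the order of the tasks is one of the few things left to control.

The effect of order is well understood for linear tasks that share a solution. A bad order can cause constant forgetting, while a random order makes forgetting vanish (Evron et al., 2022, 2026). Much less is known when the losses are general convex functions and their optima differ.

The closest work is that of Cao, Cheng and Shen (2026), whose setting we adopt. They identify data amount, task similarity and task ordering as the governing factors and derive upper bounds involving all three. They leave matching lower bounds and task scheduling open. They also caution that one of their ordering preferences is a property of their bound and not of the algorithm.

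We prove matching upper and lower bounds, with the following consequences.

1. *Data amount.* On long strongly convex streams in the best order, the effect of task gaps grows like $\log n$ and then declines. The effect of noise grows linearly in $n$ and saturates at $n=\kappa$.
2. *Task similarity.* A gap $\Delta$ between optima can cost much more than $L\Delta^2$ under every order. The amplification reaches $\log\kappa$ on long strongly convex streams and $\log^2n$ on general convex streams.
3. *Task ordering.* The best order improves on the worst by a factor of $1+\kappa/n$ on long strongly convex streams, and $T/\log n$ on long general convex streams. Shuffling the tasks obtains this entire gain.

The upper bounds rest on a comparison inequality for a whole pass that loses only a factor $\log n$. The lower bounds use two constructions. One extracts a squared displacement of $\Delta^2\log n$ from every task. The other uses the accumulated displacement to raise the loss of each earlier task.

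## 2 Related work

**Theory of forgetting.** Lin et al. (2023) compute forgetting exactly for Gaussian linear models and study its dependence on order. For jointly realizable linear models, Evron et al. (2026) and Levinstein et al. (2025) reduce the training of a task to one SGD step on a surrogate loss. Last-iterate bounds for SGD (Attia et al., 2025; Schliserman and Koren, 2026) then give random-order rates. Zheng et al. (2026) bound forgetting through algorithmic stability.

**Sequential training on heterogeneous objectives.** Cao et al. (2026) build on the epoch analysis of Mishchenko et al. (2020), which requires a stepsize $O(1/(Ln))$ in the general convex case. The bounds of Li and Lyu (2025) for sequential federated learning also use stepsizes that shrink with the number of local steps.

**Comparison with prior analyses.** We allow conflicting optima, gradient noise and stepsizes up to $1/L$. A pass is then in general not a gradient step on any convex surrogate, so the linear reductions do not apply. We know of no published matching bounds for the best order in this setting.

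Several tools are borrowed. The swap coupling for sampling without replacement follows Nagaraj et al. (2019); see also Liu (2026). The passage from seen to unseen tasks is a stability argument (Hardt et al., 2016; Evron et al., 2026). Theorem 1(iii) combines our Lemma 1 with the block-deletion method of Schliserman and Koren (2026) and the suffix averaging of Shamir and Zhang (2013). Logarithmic path-length bounds for quadratics appear in Gupta et al. (2021). That convex dynamics can travel far while barely approaching a minimizer goes back to Baillon (1978) and Hundal (2004).

## 3 Preliminaries

**Problem setting.** There are $T\ge2$ tasks $f_t=\frac1n\sum_{i=1}^nf_{t,i}$ on a Euclidean space of arbitrary dimension. Each has a minimizer $w_t^*$, and we normalize $f_t(w_t^*)=0$.

**Assumption 1.** Every $f_{t,i}$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. We write $\kappa=L/\mu$, so $\kappa=\infty$ is the general convex case.

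**Assumption 2.** For every $t$, $\frac1n\sum_i\|\nabla f_{t,i}(w_t^*)\|^2\le\sigma^2$.

**Assumption 3.** For every $t$, $\|w_t^*\|\le\Delta$. The initialization is $w_0=0$. Section 5.2 treats a distant initialization.

**Learning procedure.** Let $\Phi_t$ be the random map that takes one gradient step on each sample of task $t$, in a fresh uniformly random order $\pi$. The stepsize is $\gamma\in[1/(Ln),1/L]$; smaller stepsizes are covered by enlarging $L$. A task order is a permutation $\tau$ of $\{1,\dots,T\}$, and $w_k=\Phi_{\tau(k)}w_{k-1}$.

**Performance evaluation.** We measure forgetting by the increase in loss,
$$F_k=\frac1{k-1}\sum_{i<k}\big(f_{\tau(i)}(w_k)-f_{\tau(i)}(w_i)\big).$$
We study the final forgetting $F_T$ and the average $\bar F$ of $F_k$ over $T/2<k\le T$. Section 5.3 treats the parameter-distance surrogate of Cao et al. (2026).

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant. Put $N=\gamma Ln$, $\Lambda=\ln(eN)$, and
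$$M=\min\Big\{T,\,1+\frac\kappa N\Big\},\qquad K=\min\{M,\Lambda\},$$
$$\nu=\gamma^2\sigma^2\min\Big\{n,\frac1{\gamma\mu}\Big\},\qquad \mathcal E=K\Delta^2+\nu .$$
Roughly, $M$ is the number of recent tasks on which the iterate depends, and $\mathcal E$ is the amount by which one task can increase $\|w_k\|^2$.

## 4 Theoretical Results

We begin with a single pass. Let $x_0=x,\dots,x_n=\Phi_tx$ be its iterates, and let $d_s=\nabla f_{t,\pi(s)}(x_s)-\nabla f_{t,\pi(s)}(w_t^*)$ for $0\le s<n$. Define
$$D_t(x)=\nu+\gamma\sum_s\mathbb E\langle d_s,x_s-w_t^*\rangle,\qquad H_t(x)^2=\frac\gamma L\sum_s\mathbb E\|d_s\|^2 .$$

**Lemma 1.** Fix a task and omit its index. If $N\le\kappa$, then for all $x,y$:

- (a) $\mathbb E\|\Phi x-w^*\|^2\le\|x-w^*\|^2-\frac12D(x)+25\nu$, and $D(x)\ge\frac N{9\kappa}\|x-w^*\|^2$.
- (b) $\mathbb E\|\Phi x-y\|^2\le\|x-y\|^2+C\Lambda\,(D(x)+D(y))$.
- (c) $f(x)\le\frac52LD(x)$, and $\mathbb E\|\Phi x-y\|^2\le\|x-y\|^2+\frac{2N}L(f(y)-f(x))+11N(H(x)^2+\nu)$.

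If $N>\kappa$, then

- (d) $(\mathbb E\|\Phi x-w^*\|^2)^{1/2}\le e^{-1/4}\|x-w^*\|+C\sqrt\nu$.

Part (b) is the main estimate. With $y=x$, it says that a pass cannot move far without making progress toward its own optimum. To sum this along the stream, write $D_k=\mathbb ED_{\tau(k)}(w_{k-1})$ and $\delta_k^2=\mathbb E\|w_k-w_{k-1}\|^2$.

**Lemma 2.** Under any fixed order, and under a uniformly random order, $\mathbb E\|w_k\|^2\lesssim M\mathcal E$ for all $k$. If $N\le\kappa$, every interval $I$ of positions also satisfies
$$\sum_{k\in I}D_k\lesssim(M+|I|)\,\mathcal E,\qquad\sum_{k\in I}\delta_k^2\lesssim(M+|I|)\,K\mathcal E .$$

**Theorem 1 (upper bounds).** Suppose Assumptions 1–3 hold.

(i) Under every order, $\mathbb EF_k\lesssim LM\mathcal E$ for all $k\ge2$.

(ii) Under a uniformly random order,
$$\mathbb E\bar F\lesssim L\Big(1+\frac{KM}T\Big)\mathcal E .$$
The same bound holds for $\mathbb EF_T$ if $T\ge M\ln(eM)$.

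(iii) Under a uniformly random order, $\mathbb EF_T\lesssim LK\mathcal E\ln^3(eM/K)$ for every $T$.

All three bounds also hold when the terms $f_{\tau(i)}(w_i)$ are not subtracted.

**Theorem 2 (lower bounds).** There is an absolute constant $C_0$ such that the following holds for $\gamma=1/L$, all $n,T,\kappa\ge C_0$ (including $\kappa=\infty$), and all $\Delta,\sigma\ge0$.

(i) Some instance of Assumptions 1–3 has an order with $\mathbb EF_k\gtrsim LM\mathcal E$ for all $k>T/2$.

(ii) Some instance of Assumptions 1–3 satisfies, under **every** order and for all $k>T/2$,
$$\mathbb EF_k\gtrsim L\Big(1+\frac{KM}T\Big)\mathcal E .$$

Together, the theorems give
$$\sup_{\text{instances}}\max_\tau\mathbb E\bar F\asymp LM\mathcal E,\qquad\sup_{\text{instances}}\min_\tau\mathbb E\bar F\asymp L\Big(1+\frac{KM}T\Big)\mathcal E .$$
The first formula also holds for $F_T$, and so does the second when $T\ge M\ln(eM)$. All proofs are in the appendix.

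## 5 Theoretical Interpretations

Unless stated otherwise, this section assumes the conditions of Theorem 2, so $\Lambda=\ln(en)$. The two main regimes are as follows.

| Regime | Worst order | Best or random order |
|---|---|---|
| Strongly convex, $T\ge4\kappa\ln\kappa$ (for $F_T$ and $\bar F$) | $L(1+\kappa/n)(K\Delta^2+\nu)$ | $L(K\Delta^2+\nu)$ |
| General convex, $T\ge\Lambda$ (for $\bar F$) | $LT(\Lambda\Delta^2+\nu)$ | $L\Lambda(\Lambda\Delta^2+\nu)$ |

### 5.1 The impact of data amount

On long strongly convex streams, the final forgetting under the best order is of order
$$L\Delta^2\min\Big\{\ln(en),\,1+\frac\kappa n\Big\}+\frac{\sigma^2}L\min\{n,\kappa\}.$$
The gap term rises until $n\approx\kappa/\ln\kappa$ and falls afterwards. The noise term rises and then stays at $\sigma^2/\mu$. In the strongly convex bound of Cao et al. (2026), the gap term only decreases and the noise term grows without limit.

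For general convex tasks with $T\ge\Lambda$, both terms increase with $n$, as $L\Delta^2\log^2n$ and $(\sigma^2/L)\,n\log n$.

### 5.2 The impact of task similarity

Every task has loss at most $2L\Delta^2$ at every other task's optimum. Theorem 2 shows that sequential training can do worse than this by an unbounded factor, even without noise and in the best order.

The optima need not be near the initialization. If they lie within $\Delta$ of a point at distance $R$ from $w_0$, Theorem 1 holds with $\mathcal E+R^2/M$ in place of $\mathcal E$ (Appendix B).

Ordering cannot remove the logarithmic amplification, but averaging with the previous checkpoint can. Kleiman et al. (2025) study such averaging empirically.

**Proposition 1.** In the setting of the preceding paragraph, let $w_k=\frac12(w_{k-1}+\Phi_{\tau(k)}w_{k-1})$, with any $n,T,\kappa$ and any $\gamma\in[1/(Ln),1/L]$. Under a uniformly random order, $\mathbb E\bar F\lesssim L(R^2/T+\Delta^2+\nu)$, even when the terms $f_{\tau(i)}(w_i)$ are not subtracted.

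### 5.3 The impact of task ordering

The ratio of the worst-order rate to the best-order rate is $\min\{M,T/K\}$, up to constants. Full knowledge of the tasks gives no minimax advantage over shuffling them. Once $n\gtrsim\kappa$, ordering changes the minimax forgetting only by a constant factor.

**Corollary 1.** Let $\sigma=0$, let $\kappa$ be large and finite, and let $T\ge4\kappa\ln\kappa$. The supremum of $\mathbb EF_T$ over all instances and all $n$ is $\Theta(L\Delta^2\kappa)$ under the worst order. It is $\Theta(L\Delta^2\ln\kappa)$ under the best order and under a random order.

Indeed, $MK\lesssim\kappa$ and $K\lesssim\ln\kappa$ for all $n$. These values are attained at $n=\lceil C_0\rceil$ and $n=\lceil\sqrt\kappa\,\rceil$, respectively.

The gain from ordering can be invisible in parameter distance. Let $F_T^{\rm par}$ be $F_T$ with $f_t(w)$ replaced by $\|w-w_t^*\|^2$, as in Cao et al. (2026).

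**Proposition 2.** For $\mu=0$, every instance and order satisfy $\mathbb EF_T^{\rm par}\lesssim T\mathcal E$. Some instance satisfies $\mathbb EF_T^{\rm par}\gtrsim T\mathcal E$ under every order.

## 6 Conclusion

We determined how data amount, task gaps, noise and curvature jointly govern worst-case forgetting under the best and worst task orders. A random order removes the factor of $\kappa$ or $T$ that a bad order can cause. The remaining logarithmic amplification comes from the pass itself, and removing it requires changing the update.

# Supplementary Materials

We use three standard facts.

- **(F1)** A gradient step on one sample is $(1-\gamma\mu)$-Lipschitz. Applied to two points with gradients $g,g'$, it lowers their squared distance by at least $\frac\gamma L\|g-g'\|^2$.
- **(F2)** A nonnegative $L$-smooth function satisfies $h(x)\le2h(y)+L\|x-y\|^2$.
- **(F3)** If $n$ vectors have mean zero and mean square at most $\sigma^2$, their average over a uniformly random $m$-subset has second moment at most $\sigma^2/m$.

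## A Proof of Lemma 1

Let $\xi_i=\nabla f_i(w^*)$ and $b_i(x)=f_i(x)-f_i(w^*)-\langle\xi_i,x-w^*\rangle\ge0$. Then $\sum_i\xi_i=0$ and $f=\frac1n\sum_ib_i$. The gradient at step $s$ is $g_s=d_s+\xi_{\pi(s)}$, where $d_s=\nabla b_{\pi(s)}(x_s)$. Put
$$\beta_s=\mathbb Eb_{\pi(s)}(x_s),\qquad r_s^2=\mathbb E\|x_s-w^*\|^2,\qquad V=\gamma^2\sum_s\mathbb E\|g_s\|^2 .$$
Assumption 1 gives
$$\langle d_s,x_s-w^*\rangle\ge\max\{b_{\pi(s)}(x_s),\ \|d_s\|^2/L,\ \mu\|x_s-w^*\|^2\}.\tag{1}$$

Suppose first that $N\le\kappa$, so that $\nu=n\gamma^2\sigma^2$. By (1) and Minkowski's inequality,
$$\gamma\sum_s\beta_s+\nu\le D,\qquad H^2+\nu\le D,\qquad\sqrt V\le H+\sqrt\nu,\qquad V\le2D .$$

**The sampling bias.** Fix $a\le s<n$. For $u\ge a$, the pair $(\pi(u),x_a)$ has the law of $(\pi(s),x_a)$. For $u<a$, let $x_a^u$ be the iterate obtained when positions $u$ and $s$ of $\pi$ are swapped. Then $(\pi(u),x_a)$ has the law of $(\pi(s),x_a^u)$. Up to time $a$, the two runs use different samples only at step $u$, so (F1) gives
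$$\mathbb E\|x_a^u-x_a\|^2\le4\gamma^2\mathbb E\|g_u\|^2.\tag{2}$$
Since $\sum_u\xi_{\pi(u)}=0$, we have $n\mathbb E\langle\xi_{\pi(s)},x_a\rangle=\sum_{u<a}\mathbb E\langle\xi_{\pi(s)},x_a-x_a^u\rangle$. Cauchy–Schwarz now yields
$$2\gamma\,|\mathbb E\langle\xi_{\pi(s)},x_a\rangle|\le4\sqrt{\nu V}/n.\tag{3}$$

**Part (a).** Expand the squared distance at each step, and use (3) and $\sqrt V\le\sqrt D+\sqrt\nu$:
$$r_n^2\le r_0^2-2(D-\nu)+4\sqrt{\nu V}+V\le r_0^2-D+6\sqrt{D\nu}+7\nu\le r_0^2-D/2+25\nu .$$
The same expansion gives $r_s^2\ge r_0^2-2D-4\sqrt{\nu V}\ge r_0^2-8D$ for every $s$. By (1), $D\ge\frac N\kappa(r_0^2-8D)$. The second claim follows because $N\le\kappa$.

**Part (c).** Convexity gives $-\langle d_s,x_s-y\rangle\le b_{\pi(s)}(y)-b_{\pi(s)}(x_s)$. Also $V+4\sqrt{\nu V}\le8(H^2+\nu)$. Expanding the distance to $y$ therefore gives
$$\mathbb E\|\Phi x-y\|^2\le\|x-y\|^2+2\gamma nf(y)-2\gamma\sum_s\beta_s+8(H^2+\nu).\tag{4}$$

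For $s\le n-2$, convexity and exchangeability give
$$\beta_s-\beta_{s+1}\le\gamma\,\mathbb E\langle\nabla b_{\pi(s+1)}(x_s),\,d_s+\xi_{\pi(s)}\rangle .$$
The vector $\nabla b_{\pi(s+1)}(x_s)$ has the law of $d_s$. Given $\pi(0),\dots,\pi(s-1),\pi(s+1)$, the index $\pi(s)$ is uniform on the remaining $n-1-s$ indices. Hence (F3) and Young's inequality give
$$\beta_s-\beta_{s+1}\le\tfrac32\gamma\mathbb E\|d_s\|^2+\frac{\gamma\sigma^2}{2(n-1-s)} .$$
Multiply by $\gamma(n-1-s)$ and sum. Since $\beta_0=f(x)$,
$$\gamma nf(x)\le\gamma\sum_s\beta_s+\tfrac32NH^2+\nu/2 .$$
As $\gamma n=N/L$ and $N\ge1$, this proves the first claim. Substituting it into (4) proves the second.

**Part (b).** We first show that
$$\mathbb E\|x_s-x\|^2\lesssim\Lambda D(x)\quad\text{for all }s\le n.\tag{5}$$
Let $m=\lceil1/(\gamma L)\rceil$. For $s\le2m$, Cauchy–Schwarz and (F3) give $\mathbb E\|x_s-x\|^2\le8H^2+2\nu\le8D$.

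For $s>2m$, choose $J$ with $2^{J+1}m\le s<2^{J+2}m$. For $0\le j\le J$, let $a_j$ minimize $\beta$ on $I_j=[2^jm,2^{j+1}m)$, and put $a_{J+1}=s$. Expanding the distance to $x_{a_j}$ and using convexity, exchangeability and (3),
$$\mathbb E\|x_{a_{j+1}}-x_{a_j}\|^2\le\sum_{a_j\le u<a_{j+1}}\Big(2\gamma\beta_{a_j}+\frac{8\sqrt{\nu V}}n+\gamma^2\mathbb E\|g_u\|^2\Big).$$
Since $a_{j+1}-a_j\le3|I_j|$, the sum over $j$ is at most $6\gamma\sum_u\beta_u+8\sqrt{\nu V}+V\le20D$. Including the piece from $0$ to $a_0$, there are $J+2\lesssim\Lambda$ pieces. Cauchy–Schwarz proves (5).

Now consider the pass $(y_s)$ started from $y$, with its own $\beta_s$ and $V$. Choose $s$ with $\gamma n\beta_s\le D(y)$ and set $z=\mathbb Ey_s$. By Jensen's inequality, the swap coupling, (F2) and (2),
$$f(z)\le\frac1n\sum_u\mathbb Eb_{\pi(u)}(y_s)\le2\beta_s+\frac{4LV}n .$$
Thus $\gamma nf(z)\le10D(y)$. Also $\|z-y\|^2\lesssim\Lambda D(y)$ by (5). Finally,
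$$\mathbb E\|\Phi x-y\|^2-\|x-y\|^2=\big(\mathbb E\|\Phi x-z\|^2-\|x-z\|^2\big)+2\langle\mathbb E\Phi x-x,\,z-y\rangle .$$
By (4), the bracket is at most $20D(y)+8D(x)$. By (5), the last term is at most $C\Lambda\sqrt{D(x)D(y)}$.

**Part (d).** Here $\nu=\gamma\sigma^2/\mu$. Put $\rho^2=1-\gamma\mu/2$. Use $\|g_s\|^2\le\frac32\|d_s\|^2+3\|\xi_{\pi(s)}\|^2$ and (1), and apply (F3) to the unused samples:
$$r_{s+1}^2\le\rho^2r_s^2+\frac{2\gamma\sigma r_s}{\sqrt{n-s}}+3\gamma^2\sigma^2\le(\rho r_s+c_s)^2+3\gamma^2\sigma^2,\qquad c_s=\frac{\gamma\sigma}{\rho\sqrt{n-s}} .$$
Since $6\nu\rho^2+3\gamma^2\sigma^2=6\nu$, induction gives
$$r_s\le\rho^sr_0+\sum_{u<s}\rho^{s-1-u}c_u+\sqrt{6\nu}.$$
At $s=n$, the sum is $\lesssim\gamma\sigma\sum_{j\ge1}\rho^jj^{-1/2}\lesssim\sqrt\nu$, and $\rho^n\le e^{-1/4}$. ∎

## B Proof of Lemma 2

Let $A_k=\mathbb E\|w_k\|^2$ and $A=\max_kA_k$. If $N>\kappa$, Lemma 1(d) gives $\sqrt{A_k}\le e^{-1/4}\sqrt{A_{k-1}}+2\Delta+C\sqrt\nu$, so $A\lesssim\mathcal E$.

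Let $N\le\kappa$. Moving the center in Lemma 1(a) from $w^*_{\tau(k)}$ to the origin gives
$$A_k\le A_{k-1}-D_k/2+25\nu+2\Delta\delta_k.\tag{6}$$
By Lemma 1(b) and the triangle inequality, $\delta_k^2\lesssim\min\{\Lambda D_k,A\}$. With $\eta=\min\{\Lambda\Delta^2,\Delta\sqrt A\}$, it follows that
$$A_k\le A_{k-1}-D_k/4+C(\nu+\eta).\tag{7}$$
Lemma 1(a) also gives $D_k\ge\frac N{9\kappa}(A_{k-1}/2-\Delta^2)$. Thus
$$A_k\le\Big(1-\frac N{72\kappa}\Big)A_{k-1}+C(\nu+\eta+\Delta^2),$$
and so $A\lesssim M(\nu+\eta+\Delta^2)$.

If $K=\Lambda$, then $\eta\le\mathcal E$ and $A\lesssim M\mathcal E$. If $K=M$, then $A\lesssim M(\nu+\Delta^2)+M\Delta\sqrt A$. This again gives $A\lesssim M\mathcal E$, and then $\eta\lesssim\Delta\sqrt{M\mathcal E}\le\mathcal E$.

Summing (7) over $I$ bounds $\sum_{k\in I}D_k$. The bound on $\sum_{k\in I}\delta_k^2$ follows from $\delta_k^2\lesssim\min\{\Lambda D_k,M\mathcal E\}$. ∎

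For a distant initialization, place the origin at the center of the optima, so that $A_0=R^2$. The same proof works with $\mathcal E+R^2/M$ in place of $\mathcal E$, and Appendix C is unchanged.

## C Proof of Theorem 1

We drop the nonnegative terms $f_{\tau(i)}(w_i)$ throughout. Since $f_t(w)\le L(\|w\|^2+\Delta^2)$, Lemma 2 proves (i). If $N>\kappa$, then $M\le2$ and (i) implies the other parts. So assume $N\le\kappa$.

Let $\tau$ be uniform and put $\varphi_k=\mathbb Ef_{\tau(k)}(w_{k-1})$. Lemma 1(c) gives $\varphi_k\le\frac52LD_k$.

**Part (ii).** For $i<k$, omit the task at position $i$, keep all sample orders, and call the resulting point $w_k'$. Then $(\tau(i),w_k')$ has the law of $(\tau(k),w_{k-1})$. By (F1), $\|w_k-w_k'\|\le e^{-(k-i)N/\kappa}\|w_i-w_{i-1}\|$. So (F2) gives
$$\mathbb EF_k\le2\varphi_k+\frac L{k-1}\sum_{i<k}e^{-2(k-i)N/\kappa}\delta_i^2\lesssim\varphi_k+\frac{LKM\mathcal E}k.\tag{8}$$
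The last step applies Lemma 2 to blocks of length $\lceil M\rceil$. There is one block if $M=T$. Otherwise $N/\kappa\ge1/M$, and the block weights decay geometrically.

Lemma 2 also gives $\sum_k\varphi_k\lesssim LT\mathcal E$. Averaging (8) proves the bound on $\bar F$.

Now let $T\ge M\ln(eM)$, so that $M<T$ and $N/\kappa\ge1/M$. Choose $k>T/2$ with $\varphi_k\lesssim L\mathcal E$. Omitting the first $T-k$ tasks turns $(\tau(T),w_{T-1})$ into a pair with the law of $(\tau(k),w_{k-1})$. Hence
$$\varphi_T\le2\varphi_k+Le^{-2(k-1)/M}\,\mathbb E\|w_{T-k}-w_0\|^2\lesssim L\mathcal E\,(1+Me^{-T/M})\lesssim L\mathcal E .$$
Substitute this into (8).

**Part (iii).** By (i), we may assume $M\ge8K$, and then $K=\Lambda$. Put $W=\lfloor M/4\rfloor$ and $h_k^2=\mathbb EH_{\tau(k)}(w_{k-1})^2\le D_k$. The last $4W$ values of $D_k$ sum to $O(W\mathcal E)$.

*Step 1: displacement over $m$ tasks.* Fix $m\le W$. For $k>i$, exchangeability gives $\mathbb ED_{\tau(k)}(w_i)=D_{i+1}$. Telescoping Lemma 1(b) with $y=w_i$ yields
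$$\mathbb E\|w_{i+m}-w_i\|^2\lesssim K\Big(mD_{i+1}+\sum_{k=i+1}^{i+m}D_k\Big).$$
By averaging, this is $O(mK\mathcal E)$ for some $i\in[T-4W,T-3W)$.

*Step 2: comparing time shifts.* Omit the positions $i+1,\dots,i+m$. The shortened run at position $k>i+m$ has the law of the original run at position $k-m$. Minkowski's inequality and the second part of (F1) give
$$\sum_{k>T-2W}(h_k-h_{k-m})^2\le\mathbb E\|w_{i+m}-w_i\|^2\lesssim mK\mathcal E.\tag{9}$$

Fix $k>T-W$, and let $\bar h_m$ be the mean of $h_{k-m+1},\dots,h_k$. Then
$$\bar h_m-\bar h_{2m}=\frac1{2m}\sum_{j=k-m+1}^k(h_j-h_{j-m}),$$
which is $O(\sqrt{K\mathcal E})$ by (9). Let $m_*$ be the largest power of two not exceeding $W/K$. Then $\bar h_{m_*}^2\lesssim W\mathcal E/m_*\lesssim K\mathcal E$. Summing over the dyadic scales gives $h_k^2\lesssim K\mathcal E\ln^2(eM/K)$.

*Step 3: from gradients to losses.* Let $S_m$ be the mean of the last $m$ values of $\varphi$, where $m\le m_*$. Telescoping Lemma 1(c) with $y=w_{T-m}$ gives
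$$S_m\le\varphi_{T-m+1}+\zeta,\qquad\zeta=6L\big(\nu+\max_{k>T-W}h_k^2\big).$$
Since $(m-1)S_{m-1}=mS_m-\varphi_{T-m+1}$, we get $S_{m-1}\le S_m+\zeta/(m-1)$. Therefore $\varphi_T\le S_{m_*}+\zeta\ln(em_*)$. Finally, $S_{m_*}\lesssim LW\mathcal E/m_*\lesssim LK\mathcal E$, and (8) completes the proof. ∎

## D Proof of Theorem 2

Rescale so that $L=\gamma=1$. Call $P$ *admissible* if it is closed, convex and $[0,\infty]$-valued, with $P(0)=0$ and $P(rx)=r^2P(x)$ for $r>0$. Its Moreau envelope
$$\operatorname{env}P(x)=\min_z\{P(z)+\tfrac12\|x-z\|^2\}$$
is convex, $1$-smooth, nonnegative, and zero at the origin. A unit gradient step on the envelope maps $x$ to $\operatorname{prox}_P(x)$, the unique $z$ with $x-z\in\partial P(z)$. This map commutes with positive scalings.

### D.1 A nearly lossless rotation

**Lemma 3.** Let $n\ge C_0$ and $2\le K\le\ln(en)$. There are an admissible $P$ on $\mathbb R^2$, even in its first argument, and a number $\varrho\in[e^{-C/K},1]$ such that
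$$\operatorname{prox}_P^n(m,-\Delta)=(0,\varrho m)\quad\text{whenever }0\le m\le2K\Delta .$$

*Proof.* Let $b=2\pi/K$. In polar coordinates on the closed upper half-plane, put
$$P=\tfrac12r^2q(\theta)^2,\qquad q(\theta)=q_0\max\{e^{-\theta/b},e^{-(\pi-\theta)/b}\},$$
and set $P=\infty$ elsewhere. Each branch satisfies $q+q''>0$, so $rq(\theta)$ is convex and $P$ is admissible. For $\theta\in[0,\pi/2]$, the vector $rq(\theta)^2(e_r-e_\theta/b)$ is a subgradient, where $e_r,e_\theta$ are the polar unit vectors.

Define angles backwards from $\theta_n=\pi/2$ by
$$\theta_{s-1}=\theta_s-u_s,\qquad u_s=\arctan\frac{q_s^2}{b(1+q_s^2)},\qquad q_s=q_0e^{-\theta_s/b}\qquad(2\le s\le n).$$
The angle $\theta_1$ is continuous in $q_0$ and tends to $\pi/2$ as $q_0\to0$. Suppose that $\theta_1>0$ at $q_0^2=b/(2K)$. Then $q_s\le1$ and $\tan u_s\le1/(2K)$, so
$$u_s\ge\frac{q_s^2}{3b}\ge\frac{e^{-K/2}}{6K}\ge\frac1{6\sqrt{en}\,\ln(en)} .$$
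For large $n$ these angles sum to more than $\pi/2$, a contradiction. We can therefore fix $q_0^2\le b/(2K)$ with $\theta_1=0$.

The first step maps $(m,-\Delta)$ to $(r_1,0)$, where $r_1=m/(1+q_0^2)$. Indeed, the difference $(r_1q_0^2,-\Delta)$ is the subgradient above plus an outward normal of the half-plane, because $r_1q_0^2/b\le\Delta$.

By the subgradient formula, step $s\ge2$ moves the angle from $\theta_{s-1}$ to $\theta_s$ and multiplies the radius by $\cos u_s/(1+q_s^2)$. The total logarithmic loss of radius is at most $q_0^2+\sum_s(q_s^2+\frac12\tan^2u_s)$. This is $O(1/K)$, because $q_s^2\le3bu_s$, $\tan u_s\le1/(2K)$ and $\sum_su_s=\pi/2$. ∎

### D.2 Recording the earlier tasks

**Lemma 4.** There are a Euclidean space $E$, a unit vector $\mathbf e\in E$, and admissible functions $P_1,\dots,P_T$ on $E$ with the following property. Start from $r\mathbf e$ with $r\ge0$, and apply $\operatorname{prox}_{P_t}^n$ for at most $M$ distinct indices $t$ in any order. The resulting point $x$ satisfies
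$$\operatorname{env}P_t(x)\gtrsim r^2K/M$$
for every index $t$ that was used, other than the last.

*Proof.* We build a system of affine projections that remembers every task, and transfer it to a sphere with the Gaussian kernel.

*Step 1: a schedule.* Let $\varepsilon=1/(\Lambda\max\{M,\Lambda\})$ and $q_s^2=\varepsilon/(s+1)$ for $0\le s\le n$. For $s\ge1$, define
$$u_s=\Big(\frac{\ln(q_{s-1}/q_s)}{1+q_s^{-2}}\Big)^{1/2}\asymp\frac{\sqrt\varepsilon}s,\qquad c_s=u_s(1+q_s^{-2}),\qquad\ell_s=u_1+\dots+u_s .$$
Put $\ell_0=0$ and $\ell=\ell_n$. Then $\ell^2\asymp\varepsilon\Lambda^2=K/M\le1$.

We have $c_su_s=\ln(q_{s-1}/q_s)$, and $c_s^2=\frac12(1+\frac{s+1}\varepsilon)\ln(1+\frac1s)$ decreases in $s$. Consequently,
$$q_se^{-c_s(\ell_m-\ell_s)}\le q_m\qquad(1\le s,m\le n).\tag{10}$$

*Step 2: affine projections.* Write $y\in(\mathbb R^2)^{T+1}$ as $(y_0,\dots,y_T)$, and let $p=\frac\ell{\sqrt3}(1,1)$ and $p'=\frac\ell{\sqrt3}(1,0)$. Call $y$ *ready for $t$* if $y_t=0$, exactly one other entry equals $p$, and all remaining entries lie in $\{0,p'\}$. Consider the affine subspace
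$$\mathcal C_t=\{y:\ y_t=p,\ \ y_j\in\mathbb R\times\{0\}\text{ for }j\ne t\}.$$
Projecting a ready point onto $\mathcal C_t$ sets $y_t$ to $p$ and turns the other entry $p$ into $p'$. The distance travelled is exactly $\ell$. Let $v$ be the unit direction of this motion, and put $y^s=y+\ell_sv$.

If $y$ and $\tilde y$ are both ready for $t$, then $v\perp\tilde y^n-y^n$. Therefore
$$z:=\langle v,\tilde y^m-y^s\rangle=(\ell-\ell_s)-(\ell-\ell_m)\langle v,\tilde v\rangle\ge\ell_m-\ell_s.\tag{11}$$

*Step 3: the lift.* The Gaussian kernel is positive definite. So the finitely many points $y^s$, over all $t$, and their projections used in Step 4 have images in a Euclidean space $E$ with
$$\langle\Psi(y),\Psi(y')\rangle=e^{-\|y-y'\|^2/2}.$$
For $y$ ready for $t$ and $s\ge1$, put
$$g_{y,s}=e^{u_s^2/2}(1+q_s^2)\Psi(y^{s-1})-\Psi(y^s).$$
With $z$ as in (11), direct computation gives
$$\langle g_{y,s},\Psi(\tilde y^m)\rangle=e^{-\|\tilde y^m-y^s\|^2/2}\big((1+q_s^2)e^{-u_sz}-1\big).$$
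The weighted AM–GM inequality gives $(1+q_s^2)e^{-u_sz}\le1+q_s^2e^{-c_sz}$. Together with (10) and (11), this shows that
$$\langle g_{y,s},\Psi(\tilde y^m)\rangle\le q_sq_m,\quad\text{with equality if }(\tilde y,m)=(y,s).\tag{12}$$

Let $U_t$ be the span of all $\Psi(y^s)$ with $y$ ready for $t$ and $0\le s\le n$. Define
$$P_t(x)=\tfrac12\max\Big\{0,\ \max_{y,s}\frac{\langle g_{y,s},x\rangle}{q_s}\Big\}^2\quad\text{on }U_t,$$
and $P_t=\infty$ elsewhere. This function is admissible. By (12), $g_{y,s}\in\partial P_t(\Psi(y^s))$, so
$$\operatorname{prox}_{P_t}\Psi(y^{s-1})=\frac{e^{-u_s^2/2}}{1+q_s^2}\,\Psi(y^s).$$
Thus $n$ steps carry out the projection onto $\mathcal C_t$ exactly. They multiply the norm by at least $e^{-C\varepsilon\Lambda}\ge e^{-C/M}$.

*Step 4: the loss.* Take $\mathbf e=\Psi(p,0,\dots,0)$. The underlying point always remains ready for every unused index. The final point is therefore $x=r'\Psi(y)$ with $r'\gtrsim r$, and $y_t=p'$ for every used index $t$ except the last.

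All points that define $U_t$ lie in the hyperplane $\{y':y'_t\in\mathbb Rp\}$. The squared distance from $y$ to this hyperplane is $\ell^2/6$. If $y^\circ$ is the projection of $y$ onto it, then $\Psi(y)-e^{-\ell^2/12}\Psi(y^\circ)$ is orthogonal to $U_t$. Hence
$$\operatorname{env}P_t(x)\ge\tfrac12\operatorname{dist}(x,U_t)^2\ge\tfrac12r'^2\big(1-e^{-\ell^2/6}\big)\gtrsim r^2K/M.\qquad∎$$

### D.3 The instances

Since $\mathcal E\le2\max\{K\Delta^2,\nu\}$, it suffices to treat the cases $\Delta=0$ and $\sigma=0$ separately.

Each task $t$ owns a block $X_t$, made of one or more orthogonal copies of $E$. Different blocks are orthogonal. Let $\Gamma_t(x)$ be the sum of a function $G_t$ over all copies outside $X_t$. We use three versions:

- *keeping*: $G_t=0$;
- *erasing*: $G_t=\frac12\|\cdot\|^2$;
- *recording*: $G_t=\operatorname{env}P_t$, from Lemma 4.

In the constructions below, a pass of task $t$ acts on each copy outside $X_t$ by $n$ unit gradient steps on $G_t$, followed by multiplication by $\lambda=(1-\mu)^n$. This follows from homogeneity. In particular, a block stays zero until its owner is trained.

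**Noise instances ($\Delta=0$).** Let $X_t$ contain $\lfloor n/2\rfloor$ copies, and let $x_{t,l}$ be the coordinate along $\mathbf e$ in copy $l$. Task $t$ has two samples for each $l$:
$$(1-\mu)\big(\Gamma_t(x)+\tfrac12x_{t,l}^2\big)\mp\sigma x_{t,l}+\tfrac\mu2\|x\|^2 .$$
If $n$ is odd, one more sample omits the terms in $x_{t,l}$. Assumptions 1–3 hold with $w_t^*=0$.

A step on such a sample sets $x_{t,l}$ to $\pm\sigma$ and multiplies the rest of $X_t$ by $1-\mu$. The last $\lfloor\min\{n,\kappa\}\rfloor$ steps touch $\gtrsim\min\{n,\kappa\}$ copies, and each of these ends with $|x_{t,l}|\ge\sigma/4$. So the pass leaves squared norm $\gtrsim\nu$ in $X_t$. This squared norm is at most $\sigma^2\sum_{j<n}(1-\mu)^{2j}\le\nu$. By symmetry, each $x_{t,l}$ has a symmetric distribution.

Just after the pass, $X_t$ contributes at most $(1/n+1/\kappa)\nu$ to $f_t$.

**The case $M<100$.** Both claimed bounds are now of order $\Delta^2+\nu$. The tasks $\frac12\|x-\Delta o_t\|^2$, with orthonormal $o_t$, have $F_k=\Delta^2$ under every order.

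In the erasing noise instance, every earlier task has loss $\gtrsim\nu$ from the block of the latest task. Its loss just after training was at most $(1/n+1/\kappa)\nu$. So $F_k\gtrsim\nu$ when $C_0$ is large.

From now on, assume $M\ge100$. Then $n\le\kappa$, $K\ge2$ and $\lambda\ge e^{-4/M}$.

**Gap instances ($\sigma=0$).** Let $X_t$ be one copy of $E$, with distinguished vector $\mathbf e_t$. Add orthonormal vectors $o_1,\dots,o_T$, orthogonal to all blocks. Choose an acute angle $\alpha$ with $\sin^2\alpha=1/K$, and put $a_t=\cos\alpha\,o_t+\sin\alpha\,\mathbf e_t$. With $P$ from Lemma 3, define
$$\tilde P_t(x)=P\Big(\big(\textstyle\sum_{j\ne t}\langle o_j,x\rangle^2\big)^{1/2},\ \langle a_t,x\rangle\Big).$$
This is admissible because $P$ is convex and even in its first argument. All samples of task $t$ equal
$$(1-\mu)\big(\Gamma_t(x)+\operatorname{env}\tilde P_t(x-\Delta a_t)\big)+\tfrac\mu2\|x-\Delta a_t\|^2 .$$
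The two terms in parentheses depend on orthogonal subspaces. So Assumptions 1–3 hold with $w_t^*=\Delta a_t$.

Suppose that before task $t$, the component of the iterate in the span of the $o_j$ is $m\,o_{t'}$, with $t'\ne t$ and $0\le m\le2K\Delta$. By Lemma 3 and homogeneity, the pass replaces this component by $(\Delta+\lambda\varrho m)a_t$. The $j$-th trained task therefore leaves $s_ja_t$, where
$$s_0=0,\qquad s_j=\Delta+\lambda\varrho\cos\alpha\;s_{j-1}.$$
We have $s_j\le\Delta/(1-\cos\alpha)\le2K\Delta$, so Lemma 3 applies at every stage. Since $\lambda\varrho\cos\alpha\ge e^{-C/K}$, we also have $s_j\gtrsim\Delta\min\{j,K\}$. The vector left in $X_t$ is $(s_j/\sqrt K)\,\mathbf e_t$.

**Two common properties.** Both families, in all three versions, satisfy the following.

*(S1)* For $j\ge T/10$, the $j$-th trained task leaves multiples $r\mathbf e$ in the copies of its block, with $\mathbb E\sum\max\{r,0\}^2\gtrsim\mathcal E$. This was shown above, using $K\le T$ for the gap instances.

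*(S2)* For $k>T/2$,
$$\frac1{k-1}\sum_{i<k}\mathbb Ef_{\tau(i)}(w_i)\lesssim\Big(\frac1n+\frac1\kappa\Big)\mathcal E .$$
In a gap instance, a pass is gradient descent, so the loss never increases during it. By (1), $f_{\tau(i)}(w_i)\le D_i/n$. In a noise instance, the same argument applies to the part of the loss outside $X_{\tau(i)}$, and the remaining part was bounded above. Lemma 2 now gives (S2).

### D.4 Completing the proof

**Part (i).** Begin with $\lceil T/4\rceil$ tasks whose samples all equal $\frac12\|x\|^2$. These leave the iterate at zero and do not affect (S2). Fill the remaining positions with keeping tasks.

At time $k>T/2$, (S1) applies to each of the last $\lfloor M/8\rfloor$ tasks. Their blocks have shrunk by at most a constant factor, so $\mathbb E\|w_k\|^2\gtrsim M\mathcal E$. The initial tasks form at least a quarter of the earlier tasks, and each has loss $\frac12\|w_k\|^2$. With (S2) and large $C_0$, this gives $\mathbb EF_k\gtrsim M\mathcal E$.

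**Part (ii).** Fix any order and any $k>T/2$.

If $KM\le T$, use the erasing version. By (S1), the block of task $\tau(k)$ gives every earlier task an expected loss $\gtrsim\mathcal E$.

If $KM>T$, use the recording version. Consider positions $k-M/4\le j<i<k$. Since position $j$, block $X_{\tau(j)}$ has been acted on by at most $M$ distinct tasks. Task $\tau(i)$ is among them and is not the last. By Lemma 4, (S1) and $\lambda^M\ge e^{-4}$, this block contributes $\gtrsim\mathcal EK/M$ to $\mathbb Ef_{\tau(i)}(w_k)$. There are $\gtrsim M^2$ such pairs $(j,i)$, and all other contributions are nonnegative. Hence
$$\frac1{k-1}\sum_{i<k}\mathbb Ef_{\tau(i)}(w_k)\gtrsim\frac{KM}T\,\mathcal E .$$

In both cases, the average loss on earlier tasks is $\gtrsim(1+KM/T)\mathcal E$. For large $C_0$, subtracting (S2) removes at most half of it. ∎

## E Proofs of Propositions 1 and 2

**Proposition 1.** Place the origin at the center of the optima, so that $A_0=R^2$. If $N>\kappa$, Lemma 1(d) gives
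$$\sqrt{A_k}\le\tfrac12(1+e^{-1/4})\sqrt{A_{k-1}}+C(\Delta+\sqrt\nu).$$
So $A_k\lesssim R^2/T+\Delta^2+\nu$ for $k>T/2$, and smoothness proves the claim.

If $N\le\kappa$, let $\tilde\delta_k^2=\mathbb E\|\Phi_{\tau(k)}w_{k-1}-w_{k-1}\|^2$. Applying (6) to the pass and using the parallelogram identity,
$$A_k\le A_{k-1}-\frac{D_k}4+13\nu+\Delta\tilde\delta_k-\frac{\tilde\delta_k^2}4\le A_{k-1}-\frac{D_k}4-\frac{\tilde\delta_k^2}8+13\nu+2\Delta^2 .$$
Thus $\sum_k(D_k+\tilde\delta_k^2)\lesssim R^2+T(\Delta^2+\nu)$. The averaged maps are nonexpansive, so the first inequality in (8) holds without the exponential weights. Average it over $k>T/2$. ∎

**Proposition 2.** The upper bound follows from Lemma 2, since $M=T$. For the lower bound, use the keeping instances. With $\mu=0$, a block never changes after its owner has been trained.

For $i<T$, the difference $\|w_T-w^*_{\tau(i)}\|^2-\|w_i-w^*_{\tau(i)}\|^2$ equals the total squared norm of the blocks filled after position $i$. In a gap instance there is also the term $\cos^2\alpha\,(\Delta^2+s_T^2-(s_i-\Delta)^2)$, which is nonnegative because $\Delta\le s_i\le s_T$. By (S1), the average over $i$ is $\gtrsim T\mathcal E$. ∎

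## F Limitations

The lower bounds are proved only for $\gamma=1/L$ and for $n,T,\kappa$ above an absolute constant.

When $T<M\ln(eM)$, which includes the general convex case, the best-order rate is exact for $\bar F$. For $F_T$ it is determined only up to a factor $\ln^4(eM)$, or $\ln^3(eT/K)$ when $\mu=0$.

The results are minimax, so a tailored order may beat a random one on a particular instance. The recording construction has dimension exponential in $T$. It is needed only when $KM>T$; the other instances can take $E=\mathbb R$, and Corollary 1 holds already in dimension $2T$.
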